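\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bbR}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A short proof for piecewise monotone estimation\\ in one-parameter exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearly isotonic regression fits a sequence while penalizing its total descent.
Matsuda and Miyatake showed that, in a one-parameter exponential family, a weighted modification of the pool adjacent violators algorithm yields the whole regularization path.
We give a short proof of this theorem from one elementary fact: averaging a sequence over consecutive blocks does not increase its total descent.
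The proof compares values of the objective function directly.
It uses no subgradient equations, no dual problem and no prior knowledge of the solution path.
That clusters never split, which is the main step of the original proof, becomes a corollary.
Simultaneous collisions and boundary observations such as zero counts are also covered.
\end{abstract}

\section{Introduction}
A sequence of parameters often increases apart from a few sudden drops.
The total size of the drops of a finite sequence $a=(a_1,\dots,a_k)$ is
\[
P(a)=\sum_{i=1}^{k-1}(a_i-a_{i+1})_+, \qquad (x)_+=\max(x,0).
\]
Least squares under the constraint $P=0$ is isotonic regression, which is computed by the pool adjacent violators algorithm (PAVA; \citealp{rwd88}).
\citet{tht11} used $\lambda P$ as a penalty instead, and modified the PAVA so that it traces the solution over all $\lambda\geq0$.

\citet{mm21} carried this method over to observations $X_1,\dots,X_n$ with densities
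\[
p_i(x_i\mid\theta_i)=h_i(x_i)\exp(\theta_ix_i-w_i\psi(\theta_i)),\qquad \theta_i\in\Theta.
\]
Here $w_i>0$, and $\psi$ is differentiable and strictly convex on the open interval $\Theta$.
Thus $\psi'$ is an increasing bijection from $\Theta$ onto an open interval $M$.
With $z_i=X_i/w_i$, their estimator is
\begin{equation}\label{est}
\hat\theta_\lambda=\argmin_{\theta\in\Theta^n}F_\lambda(\theta),\qquad
F_\lambda(\theta)=\sum_{i=1}^n w_i\bigl(\psi(\theta_i)-z_i\theta_i\bigr)+\lambda P(\theta).
\end{equation}
Their main result (Theorem~1 there) states that $\psi'(\hat\theta_\lambda)$ is the piecewise linear path produced by a weighted form of the modified PAVA.

Most of their proof is spent on a lemma saying that neighboring coordinates of $\hat\theta_\lambda$, once equal, remain equal.
As in \citet{fhht07} and \citet{tht11}, the subgradients inside a cluster are obtained from a tridiagonal system, and they are then bounded through its determinants.
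For least squares with a total variation penalty, other proofs of this no-split property were given by \citet{tt11}, \citet{bach11} and \citet{bfr18}.
The last is the simplest that we know.
It works in a dual problem, and it takes as known that the solution path is continuous with finitely many linear pieces.
To get from any of these results to the theorem, one must still treat weights and the one-sided penalty, match the path with the algorithm, and pass from least squares to the likelihood.

In this note, we prove the whole theorem at once by examining the output of the algorithm rather than the unknown minimizer.
We write $F_\lambda$ as the sum of a separable function, which the output visibly minimizes, and a remainder.
A one-line computation shows that the remainder is nonnegative and vanishes at the output.
Two ideas are borrowed.
The splitting is modeled on the classical treatment of generalized isotonic regression (\citealp{bb72}; \citealp[Section~1.5]{rwd88}).
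Certifying optimality by integrating along a flow is the method of \citet{bgmec16}.
Our contribution is to see that a pooling inequality (Lemma~\ref{lem:pool}) lets these ideas be applied directly to the algorithm, so that no subgradient has to be constructed.

Section~\ref{sec:main} contains the algorithm, the complete proof and some consequences, and Section~\ref{sec:conclusion} concludes.
The Appendix reviews the earlier arguments in more detail and proves an additional result on constraints.

\section{Proposed proof}\label{sec:main}
\subsection{Estimation algorithm}
We state the algorithm of \citet{mm21} in a form that permits ties.

\begin{algo}\label{alg}
\mbox{}
\begin{itemize}
\item Input: $z\in\bbR^n$ and $w\in(0,\infty)^n$.
\item Output: knots $0=\lambda_0<\dots<\lambda_T$ and vectors $\hat\eta_{\lambda_0},\dots,\hat\eta_{\lambda_T}\in\bbR^n$.
\item Put $\hat\eta_0=z$. For $t=0,1,\dots$:
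\begin{itemize}
\item Let the clusters $A_1,\dots,A_K$ be the maximal intervals of indices on which $\hat\eta_{\lambda_t}$ is constant, from left to right, and let $y_1,\dots,y_K$ be its values on them.
\item With $s_j=I(y_j>y_{j+1})$ for $0<j<K$ and $s_0=s_K=0$, give $A_j$ the slope
\[
m_j=\frac{s_{j-1}-s_j}{\sum_{i\in A_j}w_i}.
\]
\item For $j<K$ with $m_j\neq m_{j+1}$, put $\delta_j=(y_{j+1}-y_j)/(m_j-m_{j+1})$.
If no $\delta_j$ is positive, stop with $T=t$.
\item Otherwise put $\lambda_{t+1}=\lambda_t+\min\{\delta_j\mid\delta_j>0\}$ and
\begin{equation}\label{path}
(\hat\eta_\lambda)_i=y_j+m_j(\lambda-\lambda_t)\qquad(i\in A_j,\ \lambda_t\leq\lambda\leq\lambda_{t+1}).
\end{equation}
\end{itemize}
\end{itemize}
\end{algo}

In words, the clusters move linearly until some neighbors meet.
Each step lowers $K$, so $T\leq n-1$.
At termination every $s_j$ is zero, because the first $j$ with $s_j=1$ would have $m_j<0\leq m_{j+1}$ and hence $\delta_j>0$.
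We therefore put $\lambda_{T+1}=\infty$ and $\hat\eta_\lambda=\hat\eta_{\lambda_T}$ for $\lambda\geq\lambda_T$, and then \eqref{path} holds for $t=T$ too.

\begin{remark}
The version printed in \citet{mm21} starts from singletons and merges one pair in each step; their Remark~1 leaves simultaneous collisions to the software.
It agrees with Algorithm~\ref{alg} step by step when there are no ties, that is, when $z$ has no equal neighbors and only one pair meets at each knot.
When there are ties, pooling them is necessary.
For $z=(1,1,0)$ and unit weights, a start from singletons gives $(1,\frac12,\frac12)$ at $\lambda=\frac12$, whereas the least squares solution is $(\frac34,\frac34,\frac12)$.
\end{remark}

For $\theta,\eta\in\bbR^n$, we say that $\theta$ \emph{follows} $\eta$ if
\[
\eta_i\leq\eta_k\ \Longrightarrow\ \theta_i\leq\theta_k\qquad\text{whenever }|i-k|=1.
\]
This relation is transitive, and it holds if $\theta_i=g(\eta_i)$ for a nondecreasing function $g$.
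In Algorithm~\ref{alg}, neighboring coordinates move continuously and belong to one cluster from the moment they meet.
They cannot cross, and so
\begin{equation}\label{nocross}
\hat\eta_\lambda\text{ follows }\hat\eta_\tau\qquad(0\leq\tau\leq\lambda).
\end{equation}
Note that \eqref{nocross} holds by construction and makes no claim about the estimator.

\subsection{Validity of the algorithm}
We need the following form of the familiar fact that averaging reduces variation.

\begin{lemma}\label{lem:pool}
Let $A_1,\dots,A_K$ be a partition of $\{1,\dots,n\}$ into intervals, from left to right.
For $\theta\in\bbR^n$, define $\bar\theta\in\bbR^K$ by $\bar\theta_j=\sum_{i\in A_j}w_i\theta_i\big/\sum_{i\in A_j}w_i$.
Then $P(\bar\theta)\leq P(\theta)$.
\end{lemma}
\begin{proof}
Since $(a+b)_+\leq(a)_++(b)_+$, deleting terms from a sequence does not increase $P$.
Draw an index $i_j$ from each $A_j$ with probability proportional to its weight.
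The subsequence $(\theta_{i_1},\dots,\theta_{i_K})$ has mean $\bar\theta$ and $P$ is convex, so $P(\bar\theta)\leq{\rm E}[P(\theta_{i_1},\dots,\theta_{i_K})]\leq P(\theta)$.
\end{proof}

Here is the theorem of \citet{mm21}.
Their proof starts from $(\psi')^{-1}(z_i)$ and thus presumes $z\in M^n$.
We allow any $z\in\bbR^n$.

\begin{theorem}\label{th:main}
Run Algorithm~\ref{alg} on $w$ and $z=(X_1/w_1,\dots,X_n/w_n)$, and let $\lambda\geq0$.
\begin{itemize}
\item[(a)] If $\hat\eta_\lambda\in M^n$, then $F_\lambda$ has the unique minimizer $(\hat\theta_\lambda)_i=(\psi')^{-1}((\hat\eta_\lambda)_i)$.
For $\lambda\in[\lambda_t,\lambda_{t+1}]$ with $t<T$, this reads
\[
(\hat\theta_\lambda)_i=(\psi')^{-1}\left(\frac{\lambda_{t+1}-\lambda}{\lambda_{t+1}-\lambda_t}(\hat\eta_{\lambda_t})_i+\frac{\lambda-\lambda_t}{\lambda_{t+1}-\lambda_t}(\hat\eta_{\lambda_{t+1}})_i\right).
\]
\item[(b)] The condition $\hat\eta_\lambda\in M^n$ holds whenever $z\in M^n$.
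If it fails, $F_\lambda$ has no minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\eta=\hat\eta_\lambda$ and split the objective function as
\begin{equation}\label{split}
F_\lambda(\theta)=\sum_{i=1}^nw_i\bigl(\psi(\theta_i)-\eta_i\theta_i\bigr)+R(\theta),\qquad
R(\theta)=\lambda P(\theta)-\sum_{i=1}^nw_i(z_i-\eta_i)\theta_i.
\end{equation}
Fix $\theta\in\bbR^n$.
For $\tau\in(\lambda_t,\lambda_{t+1})$, let $\bar\theta$ be its vector of weighted means over the clusters of step $t$.
By the definition of $m_j$, summation by parts and Lemma~\ref{lem:pool},
\begin{equation}\label{key}
\frac{\rm d}{{\rm d}\tau}\sum_{i=1}^nw_i\bigl(z_i-(\hat\eta_\tau)_i\bigr)\theta_i
=\sum_{j=1}^K(s_j-s_{j-1})\bar\theta_j
=\sum_{j=1}^{K-1}s_j(\bar\theta_j-\bar\theta_{j+1})
\leq P(\bar\theta)\leq P(\theta).
\end{equation}
If $\theta$ follows $\eta$ and $\tau<\lambda$, then $\theta$ follows $\hat\eta_{\lambda_t}$ by \eqref{nocross}.
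In that case $\theta$ is constant on each cluster, and $\bar\theta_j-\bar\theta_{j+1}$ is nonnegative when $s_j=1$ and nonpositive when $s_j=0$, so both inequalities in \eqref{key} are equalities.
Integrating \eqref{key} over $[0,\lambda]$ and using $\hat\eta_0=z$, we obtain
\begin{equation}\label{R}
R(\theta)\geq0\ \text{ for all }\theta\in\bbR^n,\qquad R(\theta)=0\ \text{ if $\theta$ follows $\eta$.}
\end{equation}

(a) By strict convexity, the vector with coordinates $(\psi')^{-1}(\eta_i)$ is the unique minimizer of the first sum in \eqref{split}.
It follows $\eta$, so by \eqref{R} it also minimizes $R$.
Hence it is the unique minimizer of $F_\lambda$.

(b) The vector $v_i=I(\eta_i>\max_kz_k)$ follows $\eta$, so $0=R(v)\geq\sum_iw_i(\eta_i-z_i)v_i$, which forces $v=0$.
The same applies to $v_i=-I(\eta_i<\min_kz_k)$.
Thus every $\eta_i$ lies in $[\min_kz_k,\max_kz_k]$, and the first claim is proved.

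Now let $\eta\notin M^n$, and put $v_i=I(\eta_i\geq\sup M)-I(\eta_i\leq\inf M)$.
Then $v\neq0$ and $v$ follows $\eta$.
Given $\theta\in\Theta^n$, take $\varepsilon>0$ with $\theta+\varepsilon v\in\Theta^n$.
Moving from $\theta$ to $\theta+\varepsilon v$ strictly lowers the first sum in \eqref{split}, because $v_i(\psi'-\eta_i)<0$ on $\Theta$ whenever $v_i\neq0$.
Also $R(\theta+\varepsilon v)\leq R(\theta)+\varepsilon R(v)=R(\theta)$, because $P$ is subadditive and positively homogeneous.
So $\theta$ is not a minimizer.
\end{proof}

\subsection{Consequences}
Lemma~1 of \citet{mm21} can now be read off from the algorithm.

\begin{corollary}
Let $\tau\leq\lambda$, and suppose that $\hat\theta_\tau$ and $\hat\theta_\lambda$ exist.
Neighboring coordinates that are equal in $\hat\theta_\tau$ are equal in $\hat\theta_\lambda$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main} and \eqref{nocross}, $\hat\theta_\lambda$ follows $\hat\theta_\tau$.
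\end{proof}

Since \eqref{R} does not involve $\psi$ or $\Theta$, the parameter space can also be changed at no cost.
The proof of the next statement is in Appendix~\ref{sec:prop}.

\begin{proposition}\label{prop:bound}
Let $C\subset\bbR$ be any set on which $\psi$ is defined and finite.
Suppose that, for each $i$, the function $a\mapsto\psi(a)-(\hat\eta_\lambda)_i\,a$ has a unique minimizer $\theta_i^*$ over $C$.
Then $\theta^*$ is the unique minimizer of $F_\lambda$ over $C^n$.
\end{proposition}

If $C=[\alpha,\beta]\cap\Theta$ is nonempty and $\hat\theta_\lambda$ exists, then $\theta_i^*$ is the point of $[\alpha,\beta]$ nearest to $(\hat\theta_\lambda)_i$.
This recovers Proposition~1 of \citet{mm21}.
For a compact interval $C\subset\Theta$ the hypothesis holds for all data, including zero counts that prevent $\hat\theta_\lambda$ from existing.
The set $C$ may also be a natural parameter space that contains an endpoint.

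\section{Conclusion}\label{sec:conclusion}
We have derived the validity of the weighted modified PAVA from the single line \eqref{key}.
The slopes of the algorithm turn any competing parameter vector into its cluster means, and pooling cannot raise the penalty.
The weights enter only through these means, and the exponential family enters only through $n$ separate scalar minimizations.

The proof of Lemma~\ref{lem:pool} relies on the indices forming a chain whose edges are penalized equally.
Some restriction of this kind is to be expected, since \citet{bfr18} exhibit a fused lasso with unequal edge penalties in which a cluster splits.

\appendix

\section{Background}
We describe how the closest earlier arguments relate to ours.
None of their results is used in Section~\ref{sec:main}.

\subsection{The no-split property}
\citet{bfr18} pass to the dual of the fused lasso and observe that a free dual coordinate is a convex combination of the two nearest constrained ones.
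Using the continuity and piecewise linearity of the path from \citet{tt11}, they compare slopes just before a knot and conclude that a free coordinate never becomes constrained.
The averaging in Lemma~\ref{lem:pool} is the primal counterpart of their convex combination.
Because we apply it to a competitor $\theta$ along an explicit path, we need neither the dual problem nor any regularity of the solution.

\citet{bach11} gave a condition on a submodular penalty under which the least squares path only merges clusters, and checked it case by case for total variation on a chain.
That condition is the pooling inequality for indicator vectors with equal weights.
\citet[Proposition~A.1]{minami20} used it to validate the modified PAVA for least squares with concave edge penalties.
In \eqref{key} the inequality is used for all vectors, which removes the need for the theory of submodular functions.

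\subsection{Total variation flow}
\citet{swbmw04} showed that discrete total variation diffusion and total variation regularization coincide in one dimension.
\citet{bgmec16} proved such an equivalence for polyhedral one-homogeneous penalties, under a condition on subgradients of minimal norm, by integrating the gradient flow.
Our passage from \eqref{key} to \eqref{R} is an integration of the same kind.
However, we do not have to construct a gradient flow, verify that condition, or identify the flow with the algorithm.

\subsection{From least squares to exponential families}
The isotonic regression $\eta$ of $z$ satisfies $\sum_iw_i(z_i-\eta_i)\theta_i\leq0$ for every nondecreasing $\theta$, with equality when $\theta_i=g(\eta_i)$.
This is the classical reason why it also solves likelihood problems \citep[Chapter~1]{rwd88}, and \eqref{R} is its penalized analogue.
For total variation penalties at a fixed $\lambda$, \citet[Section~3.2]{dk09} obtained the likelihood solution as $(\psi')^{-1}$ of the least squares solution by comparing optimality conditions.
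The same relation follows from the recent minmax formulas of \citet{cg26}, which also describe the solution at a fixed $\lambda$.
In our proof this transfer is not a separate step, since the least squares problem is never solved.

\section{Proof of Proposition~\ref{prop:bound}}\label{sec:prop}
\begin{proof}
Write $\eta=\hat\eta_\lambda$.
Adding the inequality $\psi(\theta_i^*)-\eta_i\theta_i^*\leq\psi(\theta_k^*)-\eta_i\theta_k^*$ to the one with $i$ and $k$ exchanged gives $(\eta_i-\eta_k)(\theta_i^*-\theta_k^*)\geq0$.
If $\eta_i=\eta_k$, then $\theta_i^*=\theta_k^*$ by uniqueness.
Thus $\theta^*$ follows $\eta$, and it minimizes $R$ by \eqref{R}.
It is also the unique minimizer over $C^n$ of the first sum in \eqref{split}, and hence of $F_\lambda$.
\end{proof}

\end{document}
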